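\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\false}{\mathtt{false}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\Sp}{\mathit{space}}
\newcommand{\Ti}{\mathit{time}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}

\title{The Price of Confluence for Range-Restricted CHR Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint Handling Rules (CHR) is a rule-based language for programming
constraint solvers. A solver is considered well-behaved when it is
terminating and confluent: any part of a goal can then be evaluated
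separately without affecting the answer.

Solvers based on variable elimination are typically not confluent. It is
natural to ask whether they can be replaced by confluent ones at a
reasonable cost.

In this paper we answer this question for range-restricted programs, that
is, programs which create no fresh variables. They may use auxiliary
constraints, terms, unification, propagation rules and arbitrary guards
invariant under renaming. We prove that a finite-domain constraint language
has a complete confluent solver of this kind, all of whose computations have
polynomial length, if and only if it has bounded width, that is, if and only
if local consistency decides it. For every other finite-domain language, and
for linear equations over the rationals, every complete confluent
range-restricted solver has a computation which turns a goal of at most $N$
constraints into a store of $2^{\Omega(N)}$ constraints. The bound concerns
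the worst order of rule applications and needs no complexity-theoretic
assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Constraint Handling Rules (CHR) \cite{Fr98,Fr09} let a programmer describe a
constraint solver by rules which rewrite a multiset of constraints. A rule
may have several heads, and so it can combine constraints coming from
different parts of a goal. The order in which rules are applied is left
open, and a choice is never undone.

These features make it difficult to understand a conjunction in terms of its
conjuncts. Gabbrielli and Meo \cite{GM06} obtained an and-compositional
semantics by recording whole traces, together with assumptions on the
environment, and they proposed to bring compositional reasoning to bear on
the analysis of confluence. For confluent programs such reasoning is
especially simple: one can evaluate any part of a goal to completion, put
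the result back and continue, and the answer stays the same. Confluence is
also checkable by critical pairs \cite{AFM99,Ab97}, and it underlies the
methods for merging and optimizing solvers \cite{AF04}. It has therefore
become the standard of good behavior for CHR solvers.

Some basic solvers do not meet this standard. Consider Gaussian elimination
on the goal
\[ X+Y+Z=0,\quad X-Y+W=1 .\]
The variable $X$ can be eliminated from either equation, and the two choices
lead to different final stores \cite{Fr09}. One may hope to repair such a
program by completion \cite{AF98}, or by auxiliary constraints which make
the result canonical. The hope is encouraged by the fact that, when
confluence is not required, every algorithm can be written in CHR with its
original complexity \cite{SSD09}. The underlying question is which
constraint problems have a solver that is complete, confluent and efficient
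at the same time.

In this paper we answer it for \emph{range-restricted} programs, whose rules
introduce no fresh variables. Such programs may use any auxiliary predicates
and function symbols, propagation rules, and unification in bodies. Their
guards may compute arbitrary tests and functions on terms, provided that
these are invariant under renaming of variables. Cost is measured over all
orders of rule application. Our results are the following.

\begin{enumerate}
\item A finite-domain constraint language has a confluent range-restricted
solver with polynomially long computations if and only if it has bounded
width. Otherwise every such solver reaches a store of $2^{\Omega(N)}$
constraints from some goal of size at most $N$ (Theorem~\ref{th:char}).
\item The exponential bound holds over any domain for the languages which
express linear equations. These include linear equations and inequalities
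over the rationals (Theorem~\ref{th:exp}).
\item For solvers which in addition have no equations in their bodies, the
equivalence between polynomial cost and bounded width extends to all
$\omega$-categorical languages (Corollary~\ref{cor:omega}).
\end{enumerate}

Thus, within this class of programs, neither completion nor a change of data
representation can give a confluent substitute for Gaussian elimination with
a polynomial worst case.

Our proof uses the separate evaluation of subgoals as its main tool. Suppose
that a goal is invariant under a group of permutations of its variables. A
single rule application can destroy the symmetry. However, if we evaluate to
completion all the constraints which lie on a few orbits of variables, then
confluence forces the result to be symmetric again. If the goal looks
satisfiable on any few orbits, soundness prevents such an evaluation from
failing. We can continue in this way for as long as every constraint in the
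store involves few orbits. A complete solver must therefore build a
constraint which involves many orbits, and by symmetry the store contains
all its images. We construct goals on which there are exponentially many
images, and whose symmetry cannot be removed by unification.

The paper is organized as follows. Section~\ref{sec:prel} defines programs
and solvers. Section~\ref{sec:sym} constructs the symmetric computations,
and Section~\ref{sec:results} derives the lower bounds and the
characterization. Section~\ref{sec:weaker} shows that the cost is due to
confluence, while Section~\ref{sec:concl} discusses related work and open
questions. The proofs of three lemmas are in the Appendix.

\section{Preliminaries}\label{sec:prel}

Terms are built from variables and function symbols as usual. We put no
bound on the cardinality of the set of variables. An \emph{atom} is a
user-defined constraint. A \emph{built-in} constraint is $\false$ or an
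equation between terms, interpreted as syntactic equality. It is
\emph{trivial} if it has the form $t=t$.

In order to cover all kinds of guards at once, we identify a program with
the set of its rule instances.

\begin{definition}[Programs]\label{def:prog}
An \emph{instance} has the form
\[ r \,@\, H_1\setminus H_2 \Leftrightarrow B .\]
Here $r$ is a name, and $H_1$ and $H_2$ are sequences of atoms, not both
empty, called the kept and the removed \emph{heads}. The \emph{body} $B$ is
a finite multiset of atoms and built-in constraints, and every variable of
$B$ occurs in a head. If $H_2$ is empty we have a \emph{propagation}
instance, written $H_1\Rightarrow B$.

A \emph{range-restricted program} is a set of instances which is closed
under permutations of the variables, and in which the number of heads and
the number of constraints in a body are bounded. We denote by $d$ the bound
on the number of heads.
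\end{definition}

All programs below are range-restricted. An ordinary CHR rule stands for the
set of its instances whose guard holds. Variables whose value is computed
from the heads, as in calls to arithmetic or list operations, disappear when
we pass to instances. Non-logical guards such as {\tt var} or the test that
two terms are not identical are allowed. We do not even require that
programs be computable.

We use the operational semantics with a propagation history
\cite{Ab97,DSGH04}. A \emph{configuration} is either $\fail$ or a triple
$\la S,T,E\ra$. The \emph{store} $S$ is a finite set of atoms carrying
distinct indexes. The \emph{history} $T$ is a finite set of tokens
$(r,i_1,\ldots,i_n)$ whose indexes occur in $S$. Finally, $E$ is a unifiable
finite set of equations. We denote by $\theta_E$ an idempotent most general
unifier of $E$, with $\theta_\emptyset$ the identity.

An instance named $r$ \emph{applies} to atoms $a_1,\ldots,a_n$ of $S$, with
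distinct indexes $i_1,\ldots,i_n$, if its heads are
$a_1\theta_E,\ldots,a_n\theta_E$ and, in the case of propagation,
$(r,i_1,\ldots,i_n)\notin T$. If the built-in constraints of its body are
inconsistent with $E$, the transition leads to $\fail$. Otherwise
\begin{itemize}
\item the atoms matching removed heads are deleted, together with the tokens
which mention them;
\item the atoms of the body are added to $S$ with new indexes, and its
non-trivial equations are added to $E$;
\item in the case of propagation, $(r,i_1,\ldots,i_n)$ is added to $T$.
\end{itemize}
This is the usual transition system, with the Introduce and Solve steps
performed at once. A computation from a multiset $G$ of atoms starts in
$\la G,\emptyset,\emptyset\ra$. A configuration is \emph{final} if it is
$\fail$ or no instance applies to it.

Two configurations are \emph{equivalent} if both are $\fail$, or if their
sets of equations are equivalent and, modulo these equations, their stores
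and histories differ only by a renaming of indexes. Equivalent
configurations have the same computations, up to equivalence.

\begin{definition}[Confluence]
A program is \emph{confluent} if any two computations from the same
configuration can be extended so as to end in equivalent configurations.
\end{definition}

This classical notion refers to all configurations, whatever their
predicates and histories. Our lower bounds use only the following
consequence: all the final configurations reachable from a given
configuration are equivalent.

We now say what it means to solve a constraint problem. A \emph{constraint
language} $\Gamma$ is a finite set of relations on a non-empty domain $D$.
The elements of a subset $C\subseteq D$ are available as constant symbols.
This subset is arbitrary, the usual cases being $C=D$ and $C=\emptyset$. A
\emph{$\Gamma$-atom} has the form $R(t_1,\ldots,t_n)$, where $R\in\Gamma$
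and each $t_i$ is a variable or belongs to $C$. A \emph{$\Gamma$-goal} is a
finite multiset of $\Gamma$-atoms. A \emph{solution} of it is a map $\alpha$
from variables to $D$ which makes all its atoms true. An equation $s=t$ is
true under $\alpha$ if $s\alpha$ and $t\alpha$ are the same tree, and
$\false$ is never true.

\begin{definition}[Solvers]\label{def:solver}
A program $P$ is a (complete) \emph{solver} for $\Gamma$ if the following
hold for every $\Gamma$-goal $G$.
\begin{enumerate}
\item (Termination) Every computation from $G$ is finite.
\item (Soundness) If an instance is applied in a computation from $G$, then
the built-in constraints of its body are true under all solutions of $G$.
\item (Completeness) If $G$ has no solution, then $\fail$ is the only final
configuration reachable from $G$.
\end{enumerate}
Consider all computations from $\Gamma$-goals with at most $N$ atoms. We
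denote by $\Ti_P(N)$ the supremum of their lengths, and by $\Sp_P(N)$ the
supremum of the numbers of atoms in their stores.
\end{definition}

Auxiliary predicates need not have any logical meaning. If bodies contain no
equations, soundness says only that satisfiable goals never fail. We charge
nothing for the size of terms or for the evaluation of guards, which makes
lower bounds stronger. Since bodies are bounded,
$\Sp_P(N)\le N+O(\Ti_P(N))$.

Finally we recall two notions from the theory of constraint satisfaction.
The language $\Gamma$ has \emph{bounded width} if there is a Datalog program
which derives its goal predicate on exactly those finite structures that
have no homomorphism to $\Gamma$. For finite $D$ this means that some fixed
level of local consistency decides satisfiability \cite{FV98}. The second
notion is the pp-construction of \cite{BOP18}, specialized to linear
equations. A \emph{pp-formula} is an existentially quantified conjunction of
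constant-free $\Gamma$-atoms and equalities between variables.

\begin{definition}[Expressing equations]\label{def:express}
Let $A$ be a countable abelian group with a distinguished element $1\ne0$.
We say that $\Gamma$ \emph{expresses equations over $A$} if there are maps
$\varphi:A\to D^\ell$ and $\psi:D^\ell\to A$ with the following property.
For each of the relations
\[ x+y=z,\qquad x+y=0,\qquad x+y=1 \]
there is a pp-formula, with $\ell$ free variables for each argument, such
that $\varphi$ maps the tuples of the relation to tuples satisfying the
formula, and $\psi$ maps the tuples satisfying the formula to tuples of the
relation.
\end{definition}

It is enough to have such formulas for $x+y=z$ and $x=1$, since the other
two are obtained by composing them. We use the theorem of Barto and Kozik
\cite{BK14} in the following form \cite[Theorem 15.62]{Bo26}.

\begin{theorem}\label{th:bk}
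If $D$ is finite and $\Gamma$ does not have bounded width, then $\Gamma$
expresses equations over $\mathbb Z_p$ for some prime $p$.
\end{theorem}

\section{Symmetric computations}\label{sec:sym}

We first need a way of certifying that a computation cannot fail. We will
compare it with computations from goals which are known to be harmless.

\begin{definition}[Quiet sets]
A set $U$ of atoms is \emph{quiet} for $P$ if every instance which is
applied in a computation from a finite multiset of atoms of $U$ has only
trivial built-in constraints. We denote by $U^*$ the least set of atoms
which includes $U$ and which contains the body atoms of an instance of $P$
whenever it contains its heads.
\end{definition}

The definition of $U^*$ ignores the fact that rules consume their heads.
This does no harm, because a goal may contain many copies of each atom of
$U$.

\begin{lemma}\label{lem:quiet}
If $U$ is quiet for $P$, then every instance of $P$ whose heads belong to
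$U^*$ has only trivial built-in constraints.
\end{lemma}

Next we describe goals which are symmetric and which locally resemble a
quiet set.

\begin{definition}[Symmetric goals]
A \emph{symmetric goal} is a finite set $G$ of atoms, together with a finite
set $X$ of variables containing those of $G$, and a group $\Sigma$ which
acts on $X$ and maps $G$ to itself. The orbits of $\Sigma$ on $X$ are called
\emph{blocks}. A \emph{region} is a union of blocks, and its \emph{width} is
the number of these blocks. The width of an atom with variables in $X$ is
the width of the least region containing its variables.

A configuration $\sigma=\la S,T,\emptyset\ra$ with variables in $X$ is
\emph{symmetric} if $\gamma\sigma$ is equivalent to $\sigma$ for every
$\gamma\in\Sigma$.
\end{definition}

We say that an atom is \emph{over} $Y$ if all its variables belong to $Y$.

\begin{definition}[Local embeddings]
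A \emph{$K$-system} for a symmetric goal $G$ assigns to each region $Y$ of
width at most $K$ a non-empty set $\HH(Y)$ of maps with domain $Y$, in such
a way that
\[ \HH(Y)=\{h|_Y \mid h\in\HH(Y')\} \]
whenever $Y\subseteq Y'$ are regions of width at most $K$. We say that $G$
is \emph{$K$-embeddable} in $U$ if it has a $K$-system in which each
$h\in\HH(Y)$ is an injective map into the variables, and $h(a)\in U$ for
every $a\in G$ over $Y$.
\end{definition}

A \emph{$Y$-computation} is a computation in which instances are applied
only to atoms over $Y$. By range restriction, the atoms that it creates are
also over $Y$. The next lemma is the only place where the lower bounds use
confluence.

\begin{lemma}\label{lem:region}
Let $P$ be confluent, let $\sigma$ be a symmetric configuration and let $Y$
be a region. Suppose that a $Y$-computation leads from $\sigma$ to $\tau$,
involves only trivial built-in constraints, and cannot be extended as a
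$Y$-computation. Then $\tau$ is symmetric.
\end{lemma}

\begin{proof}
For each predicate symbol $p$ take a new symbol $p^\circ$ which does not
occur in $P$. Let $\sigma^\circ$ be obtained from $\sigma$ by replacing $p$
with $p^\circ$ in every atom which is not over $Y$, keeping the indexes and
the history. Define $\tau^\circ$ in the same way. The given computation
yields a computation from $\sigma^\circ$ to $\tau^\circ$, and $\tau^\circ$
is final.

Let $\gamma\in\Sigma$. Since $\gamma Y=Y$ and $\sigma$ is symmetric,
$\gamma\sigma^\circ$ is equivalent to $\sigma^\circ$. Since $P$ is closed
under permutations of the variables, $\gamma\tau^\circ$ is final and is
reachable from $\gamma\sigma^\circ$. By confluence, $\gamma\tau^\circ$ is
equivalent to $\tau^\circ$. Restoring the predicate symbols, we see that
$\gamma\tau$ is equivalent to $\tau$.
\end{proof}

The renamed atoms play the role of the environment. They are kept only in
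order to remember the tokens which they share with the atoms over $Y$.

\begin{theorem}[Wide atoms]\label{th:wide}
Let $P$ be a confluent range-restricted program with at most $d$ heads, let
$U$ be quiet for $P$, and let $G$ be a symmetric goal which is
$K$-embeddable in $U$. Suppose that all computations from $G$ are finite and
that $\fail$ is the only final configuration reachable from $G$. Then some
symmetric configuration reachable from $G$ contains an atom of width greater
than $K/d$, and hence also its whole orbit.
\end{theorem}

\begin{proof}
Assume that all atoms of all reachable symmetric configurations have width
at most $K/d$.

Let $a$ be an atom over a region $Y$ of width at most $K$. Call $a$
\emph{safe} if $h(a)\in U^*$ for every $h\in\HH(Y)$. By the definition of
$K$-system, this does not depend on the choice of $Y$. Call a configuration
\emph{good} if it is reachable from $G$, is symmetric, and contains only
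safe atoms. The initial configuration is good. We show that from each good
configuration $\sigma$ a non-empty computation leads to a good
configuration. This contradicts termination.

Since $\sigma\ne\fail$, it is not final. Choose atoms of $\sigma$ to which
an instance applies, and let $Y$ be the least region containing their
variables. There are at most $d$ such atoms, so $Y$ has width at most $K$.
Take a maximal $Y$-computation from $\sigma$. It is non-empty and finite.

We prove by induction that its steps involve only trivial built-in
constraints and create only safe atoms. Consider a step which uses the
instance $\iota$. By the inductive hypothesis the set of equations is still
empty, so the heads of $\iota$ are safe atoms over $Y$. By range
restriction, all variables of $\iota$ are in $Y$. Let $h\in\HH(Y)$. Being
injective on a finite set, $h$ extends to a permutation of the variables.
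Thus $h(\iota)$ is an instance of $P$, and its heads are in $U^*$. Its body
atoms are then in $U^*$, and by Lemma~\ref{lem:quiet} its built-in
constraints are trivial. As $h$ was arbitrary, the body atoms of $\iota$ are
safe. As $\HH(Y)$ is non-empty and $h$ is injective, the built-in
constraints of $\iota$ are trivial.

By Lemma~\ref{lem:region} the last configuration of the computation is
symmetric. Hence it is good.
\end{proof}

\section{Lower bounds and characterization}\label{sec:results}

In order to apply Theorem~\ref{th:wide} we need unsatisfiable goals in which
wide atoms have large orbits. The obvious idea is to replace each variable
by several interchangeable copies. This does not work against a solver which
uses unification. From $X_1+Y=Z$ and $X_2+Y=Z$ it can soundly derive
$X_1=X_2$, and the symmetry is lost. We must therefore ensure that no
equality follows by local reasoning.

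\begin{definition}[Separating systems]\label{def:sep}
A $K$-system $\VV$ for a symmetric $\Gamma$-goal $G$ is \emph{separating} if
each $\VV(Y)$ is a countable set of maps from $Y$ to $D$ such that
\begin{enumerate}
\item[(a)] every $\alpha\in\VV(Y)$ satisfies the atoms of $G$ over $Y$;
\item[(b)] for distinct $x,y\in Y$ there is $\alpha\in\VV(Y)$ with
$\alpha(x)\ne\alpha(y)$;
\item[(c)] for $x\in Y$ and $c\in C$ there is $\alpha\in\VV(Y)$ with
$\alpha(x)\ne c$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:embed}
For every $\Gamma$ there is a set $U$ of atoms which is quiet for every
solver for $\Gamma$, and in which every symmetric $\Gamma$-goal with a
separating $K$-system is $K$-embeddable.
\end{lemma}

The hard goals come from inconsistent systems of equations on the edges of
an expander graph. We write the unknown $t$ of each edge as a sum in two
ways, $t=x_0+y_0=x_1+y_1$, and we drop $t$ itself. The two decompositions
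can be exchanged independently on each edge, and yet $x_0=x_1$ does not
follow.

\begin{lemma}\label{lem:hard}
Suppose that $\Gamma$ expresses equations over some group $A$. There is a
constant $\kappa\ge1$ such that, for every sufficiently large $n$ of the
form $6\cdot2^j$, there is a symmetric $\Gamma$-goal $G_n$ with the
following properties.
\begin{enumerate}
\item $G_n$ has at most $\kappa n$ atoms and has no solution.
\item $G_n$ has a separating $K$-system for $K=\lfloor n/40\rfloor-4$.
\item Every atom of width $w$, whatever its predicate and function symbols,
has an orbit of size at least $2^{(w-\kappa)/(2\kappa)}$.
\end{enumerate}
\end{lemma}

With these lemmas we can prove our main lower bound.

\begin{theorem}[Exponential stores]\label{th:exp}
Let $\Gamma$ be a constraint language, over any domain, which expresses
equations over some group $A$. Then every confluent range-restricted solver
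$P$ for $\Gamma$ satisfies
\[ \Sp_P(N)\ge 2^{\Omega(N)} \qquad\mbox{and}\qquad
   \Ti_P(N)\ge 2^{\Omega(N)} .\]
\end{theorem}

\begin{proof}
Let $N$ be large and let $n$ be the greatest number of the form $6\cdot2^j$
with $\kappa n\le N$. Then $n>N/(2\kappa)$. By Lemmas~\ref{lem:embed}
and~\ref{lem:hard}, $G_n$ is $K$-embeddable in a set which is quiet for $P$,
where $K=\lfloor n/40\rfloor-4$. Since $P$ is a solver and $G_n$ has no
solution, Theorem~\ref{th:wide} applies. Some store reachable from $G_n$
therefore contains the orbit of an atom of width greater than $K/d$. This
orbit has at least $2^{(K/d-\kappa)/(2\kappa)}=2^{\Omega(N)}$ elements. The
bound on $\Ti_P$ follows because bodies are bounded.
\end{proof}

In particular, the theorem covers every language over $\mathbb Q$,
$\mathbb Z$ or $\mathbb Z_p$ in which $x+y=z$ and $x=1$ are defined by
pp-formulas.

We turn to the upper bound. Writing a Datalog program as a set of
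propagation rules is not sufficient. Each fact would be produced once for
each of its proofs, and the application of rules removing duplicates can be
postponed indefinitely. Instead, we create in advance consumable atoms which
represent the possible inferences.

\begin{proposition}\label{prop:upper}
Suppose that $\Gamma$ has bounded width and contains the relation
$R_c=\{c\}$ for each $c\in C$. Then $\Gamma$ has a confluent
range-restricted solver $P$ for which $\Ti_P$ is polynomially bounded. It
consists of finitely many rules, without guards and without equations.
\end{proposition}

\begin{proof}
Let $\Pi$ be a Datalog program witnessing bounded width. We may assume that
its bodies contain neither equalities nor the goal predicate. For each rule
$\rho$ of $\Pi$, of the form $a_0\leftarrow a_1,\ldots,a_l$, fix a non-empty
list $X_1,\ldots,X_k$ of distinct variables which includes those of $\rho$.
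Let $L$ bound all the numbers $k$ and $l$. We write $L\cdot a$ for $L$
copies of $a$, and $a'$ for the atom $a$ with its predicate replaced by a
new primed one. The program $P$ has the rules
\begin{align}
R(X_1,\ldots,X_n) &\Rightarrow L\cdot R'(X_1,\ldots,X_n),\
   L\cdot dom(X_1),\ldots,L\cdot dom(X_n) \label{r1}\\
R(X_1,\ldots,c,\ldots,X_n) &\Rightarrow L\cdot R_c'(c) \label{r2}\\
dom(X_1),\ldots,dom(X_k) &\Rightarrow try_\rho(X_1,\ldots,X_k) \label{r3}\\
a_1',\ldots,a_l'\setminus try_\rho(X_1,\ldots,X_k)
   &\Leftrightarrow L\cdot a_0' \label{r4}
\end{align}
for all $R\in\Gamma$, all $c\in C$ in all argument positions, and all
$\rho\in\Pi$. When $a_0$ is the goal predicate, the body of (\ref{r4}) is
$\false$.

Consider any configuration with $N$ atoms. Atoms with a predicate of
$\Gamma$ are never created, and only $try$ atoms are ever removed. Hence
(\ref{r1}) and (\ref{r2}) are applied $O(N)$ times and (\ref{r3}) is applied
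$O(N^L)$ times. Each application of (\ref{r4}) consumes a $try$ atom. So
every computation has length $O(N^L)$.

Consider two steps from the same configuration. If they add the same token
or consume the same $try$ atom, their results are equivalent. Otherwise each
remains applicable after the other, unless the other fails. In all cases the
two results are joined by at most one further step on each side, which
implies confluence.

Finally let $G$ be a non-empty $\Gamma$-goal. The primed atoms produced by
(\ref{r1}) and (\ref{r2}) describe a structure on the arguments occurring in
$G$. It has a homomorphism to $\Gamma$ exactly when $G$ has a solution. Each
application of (\ref{r4}) is an inference of $\Pi$ on this structure, which
gives soundness. Suppose that a final configuration other than $\fail$ is
reached. Then $try_\rho(\bar t)$ has been produced for every $\rho$ and
every tuple $\bar t$ of elements of the structure. Every primed atom which
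is present has at least $L$ copies. Hence the primed atoms are closed under
the rules of $\Pi$, and they satisfy the body of no rule for the goal
predicate. Thus $G$ has a solution, which gives completeness.
\end{proof}

The assumption on the relations $R_c$ only says that the constants which may
occur in goals are counted as part of the language. It is void when
$C=\emptyset$.

\begin{theorem}[Characterization]\label{th:char}
Let $\Gamma$ be a constraint language over a finite domain, which contains
$\{c\}$ for each available constant $c$. The following are equivalent.
\begin{enumerate}
\item $\Gamma$ has bounded width.
\item $\Gamma$ has a confluent range-restricted solver $P$ with $\Ti_P$
polynomially bounded.
\item $\Gamma$ has a confluent range-restricted solver $P$ with
$\Sp_P(N)\le2^{o(N)}$.
\end{enumerate}
If these conditions fail, every confluent range-restricted solver $P$ for
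$\Gamma$ has $\Sp_P(N)\ge2^{\Omega(N)}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} shows that (1) implies (2), and (2) implies (3)
because bodies are bounded. If (1) fails, then Theorems~\ref{th:bk}
and~\ref{th:exp} give the last assertion, so (3) fails.
\end{proof}

For example, 2-SAT and Horn 3-SAT are on the polynomial side. Linear
equations modulo $2$ are on the exponential side, together with 3-SAT and
3-colorability.

\subsection{Solvers without equations}

If bodies contain no equations then plain copies of variables suffice, and
we obtain a bound for every language over every domain. Regard a
constant-free $\Gamma$-goal as a symmetric goal with the trivial group. We
call it \emph{$K$-consistent} if it has a $K$-system of maps into $D$
satisfying condition (a) of Definition~\ref{def:sep}. Such a system is a
winning strategy for the Duplicator in the existential $K$-pebble game.

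\begin{theorem}\label{th:noeq}
Let $\Gamma$ have relations of arity at most $q$. Let $P$ be a confluent
range-restricted solver for $\Gamma$, with at most $d$ heads and without
equations in bodies. If some $K$-consistent goal $G$ with $N$ atoms has no
solution, then $\Sp_P(p^qN)\ge p^{K/d}$ for every integer $p\ge2$.
\end{theorem}

\begin{proof}
Replace each variable $x$ by the variables $(x,i)$ with $i\in\mathbb Z_p$.
Replace each atom $R(x_1,\ldots,x_n)$ by all the atoms
$R((x_1,i_1),\ldots,(x_n,i_n))$. The resulting goal $G'$ has at most $p^qN$
atoms. It contains a copy of $G$, so it has no solution. Let $\Sigma$ shift
the second components cyclically, independently for each $x$. The blocks
correspond to the variables of $G$, and an atom of width $w$ has an orbit of
size $p^w$.

Take variables $z_{u,j}$ for $u\in D$ and $j\in\mathbb N$. Let $U$ consist
of the atoms $R(z_{u_1,j_1},\ldots,z_{u_n,j_n})$ with
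$(u_1,\ldots,u_n)\in R$. All goals made of atoms of $U$ are satisfiable and
the only built-in constraint of $P$ is $\false$, so $U$ is quiet.

Let $\VV$ be the $K$-system of $G$. Let $\HH(Y\times\mathbb Z_p)$ consist of
the injective maps which, for some $\alpha\in\VV(Y)$, send each $(x,i)$ to a
variable of the form $z_{\alpha(x),j}$. This is a $K$-system, since $\alpha$
can be extended and unused values of $j$ are always available. Hence $G'$ is
$K$-embeddable in $U$, and Theorem~\ref{th:wide} gives the bound.
\end{proof}

\begin{corollary}\label{cor:omega}
Let $\Gamma$ be $\omega$-categorical and let $C=\emptyset$. Then $\Gamma$
has a confluent range-restricted solver $P$, without equations in bodies and
with $\Ti_P$ polynomially bounded, if and only if $\Gamma$ has bounded
width.
\end{corollary}

\begin{proof}
One direction is Proposition~\ref{prop:upper}. Bodirsky and Dalmau
\cite{BD13} proved that an $\omega$-categorical language without bounded
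width has, for every $K$, a $K$-consistent goal with no solution. Fix $K$
and let $p$ grow in Theorem~\ref{th:noeq}. Then $\Sp_P$ is not bounded by a
polynomial of degree less than $K/(dq)$, and $K$ is arbitrary.
\end{proof}

This applies, for instance, to the temporal constraint $x>y\vee x>z$ over
$\mathbb Q$, which is tractable but does not have bounded width \cite{BK10}.

\section{A weaker requirement}\label{sec:weaker}

One might suspect that the lower bounds reflect a weakness of
range-restricted programs rather than a cost of confluence. We show that
this is not so. In this section $a$ ranges over $\Gamma$-atoms, also used as
terms, and $L$ over lists of them. We use guards $sat(L)$ and $unsat(L)$
which test satisfiability. They are allowed by Definition~\ref{def:prog},
and for linear equations they are computable in polynomial time.

First, confluent solvers always exist. Consider the rules
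\[
a\Rightarrow seq([a]),\qquad
seq(L),a\Rightarrow a\notin L\mid seq([a|L]),\qquad
seq(L)\Rightarrow unsat(L)\mid\false .
\]
They produce at most one $seq$ atom for each sequence of distinct indexes of
the goal, and any two steps commute. They form a confluent solver with
$\Ti_P(N)\le2^{O(N\log N)}$. Thus Theorem~\ref{th:exp} is optimal up to a
logarithmic factor in the exponent.

Second, the cost disappears if we ask for unique answers only on
$\Gamma$-goals, as in observable confluence \cite{DSS07}.

\begin{proposition}\label{prop:weak}
With the guards $sat$ and $unsat$, every $\Gamma$ has a range-restricted
solver $P$ with $\Ti_P(N)=O(N^2)$ such that all final configurations
reachable from the same $\Gamma$-goal are equivalent.
\end{proposition}

\begin{proof}
Let $m^m n^n$ be the list of $m$ copies of the number $m$ followed by $n$
copies of $n$. Take the rules
\[
\begin{array}{rcl}
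a &\Leftrightarrow& get([\,],[a])\\
done(m),\,done(n) &\Leftrightarrow& get(m^mn^n,[\,])\\
get([k|M],L),\,item(k,a) &\Leftrightarrow& get(M,[a|L])\\
get([\,],L) &\Leftrightarrow& unsat(L)\mid\false\\
get([\,],L) &\Leftrightarrow& sat(L)\mid put(|L|,L)\\
put(k,[a|L]) &\Leftrightarrow& item(k,a),\,put(k,L)\\
put(k,[\,]) &\Leftrightarrow& done(k).
\end{array}
\]
Let $G$ have $N\ge1$ atoms. The rules move these atoms without losing or
duplicating them, so $P$ is sound. They also preserve the following
invariant. The number of atoms $item(k,\cdot)$ is the sum of $k$ for each
$done(k)$, of $k-|L|$ for each $put(k,L)$, and of the number of occurrences
of $k$ in the first arguments of $get$ atoms. In particular a $get$ atom can
always proceed.

The second rule decreases the number of atoms other than $item$ atoms, and
no rule increases it. So this rule is applied less than $N$ times. Each
application of the first two rules gives rise to $O(N)$ applications of the
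others.

A final configuration other than $\fail$ contains only $item$ atoms and one
$done$ atom. By the invariant, it consists of $done(N)$ and of $item(N,a)$
for the atoms $a$ of $G$. Moreover, $done(N)$ is produced only after $sat$
has succeeded on the whole of $G$. This proves completeness and uniqueness.
\end{proof}

The exponential cost therefore comes from requiring a unique result also for
the \emph{parts} of intermediate configurations, as in
Lemma~\ref{lem:region}.

\section{Conclusions}\label{sec:concl}

We have shown that, over finite domains, confluent range-restricted CHR
solvers with a polynomial worst case exist exactly for the languages of
bounded width, and that the cost is exponential for all the others. We are
not aware of earlier lower bounds on the cost of confluence in CHR. Previous
studies of its expressive power concern the number of heads \cite{DGM12},
the signature and range restriction \cite{GMMS10}, or the simulation of
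machines \cite{SSD09}. Our results give a quantitative reason for the weaker
notions of confluence developed in \cite{DSS07,CK17}.

Several ingredients have precedents. Symmetry-preserving schedules go back
to Angluin \cite{An80}, and Palamidessi \cite{Pa03} derived them from a
confluence property of the asynchronous $\pi$-calculus. Bounding the
variables of an object by the size of its orbit is the support method of
choiceless computation and symmetric circuits \cite{BGS99,AD17}. Copies of a
goal were used to relate CHR to fixpoint semantics by Haemmerl\'e
\cite{Ha11}. Our hard goals are a variant of the Tseitin systems on
expanders \cite{Ur87}, whose local solutions are handled as in \cite{ABD09}.
A gap at bounded width is known for several proof systems \cite{AO19}.

It was recently shown that choiceless polynomial time cannot solve linear
equations over a finite field \cite{OA26}. That model differs from ours,
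since a CHR program makes arbitrary choices and our guards are unrestricted.
Moreover, our bound holds over the rationals, where linear programming is
definable in fixed-point logic with counting \cite{ADH15}. Symmetry alone
would therefore not give it. We also use the fact that a subgoal cannot
retract a failure.

Two questions remain. The first is whether the lower bound survives when
rules may create fresh variables. Our proof does not cover this case: a
solver could introduce a variable for the unknown $t$ that we dropped, and
so remove the symmetry. Invariance of guards under renaming, on the other
hand, is certainly needed. Given an order on the variables, a solver can
merge all constraints into one sorted list and test it.

The second question concerns fixed strategies. We have shown that some order
of rule applications is expensive. This does not exclude a confluent solver
which is efficient under one particular strategy, such as the refined
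semantics of \cite{DSGH04}. It would be interesting to know whether
confluence can force the final stores themselves to be large.

\section{Appendix}

Here we prove Lemmas~\ref{lem:quiet}, \ref{lem:embed} and~\ref{lem:hard}.

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
Call an atom $a$ \emph{obtainable} if some computation from a finite
multiset $G_a$ of atoms of $U$ reaches a store with an occurrence of $a$
whose index appears in no token. The atoms of $U$ are obtainable.

Consider an instance whose heads $a_1,\ldots,a_n$ are obtainable. Start from
the multiset union of $G_{a_1},\ldots,G_{a_n}$ and perform the $n$
computations one after the other, on disjoint sets of indexes. Since $U$ is
quiet, the set of equations stays empty and these computations do not
interfere. We obtain distinct occurrences of $a_1,\ldots,a_n$ which appear
in no token, so the instance applies. By quietness its built-in constraints
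are trivial. Its body atoms receive new indexes, so they are obtainable.

It follows that all atoms of $U^*$ are obtainable, and the argument above
applies to every instance whose heads are in $U^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
For each function $f:\mathbb N\to D$ define a term $\hat f$ as follows. If
$f$ is constant with value $c\in C$, then $\hat f$ is $c$. Otherwise
$\hat f$ is a variable, different for different $f$. Let $U$ consist of the
atoms $R(\hat f_1,\ldots,\hat f_n)$ such that
$(f_1(j),\ldots,f_n(j))\in R$ for every $j$.

For each $j$, the map $\alpha_j:\hat f\mapsto f(j)$ is a solution of every
goal made of atoms of $U$. Consider a built-in constraint arising when a
solver runs on such a goal. By range restriction its variables are of the
form $\hat f$. By soundness it is an equation $s=t$ which is true under
every $\alpha_j$. We show by induction on $s$ that $s$ and $t$ are
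identical. If one of them is a variable $\hat f$, then the other evaluates
to an element of $D$. So it is a variable or a constant of $C$, that is, a
term $\hat g$. Then $f(j)=g(j)$ for all $j$, and $\hat f=\hat g$. If neither
is a variable, they have the same function symbol and the inductive
hypothesis applies to their arguments. Thus $U$ is quiet.

Now let $\VV$ be a separating $K$-system for $G$. Call
$\pi:\mathbb N\to\VV(Y)$ \emph{rich} if it takes every value in $\VV(Y)$
infinitely often. Rich maps exist because $\VV(Y)$ is non-empty and
countable. For a rich $\pi$ and $x\in Y$ put $h_\pi(x)=\hat f$, where
$f(j)=\pi(j)(x)$. Let $\HH(Y)$ be the set of these maps $h_\pi$. By
condition (c) their values are variables, by (b) they are injective, and by
(a) they send the atoms of $G$ over $Y$ into $U$.

Let $Y\subseteq Y'$. Restricting the values of a rich map for $Y'$ gives a
rich map for $Y$. Conversely, let $\pi$ be rich for $Y$. Each
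$\alpha\in\VV(Y)$ has a non-empty countable set of extensions in $\VV(Y')$.
Enumerate these along the infinite set $\pi^{-1}(\alpha)$, each infinitely
often. This gives a rich map $\pi'$ for $Y'$ with $h_{\pi'}|_Y=h_\pi$. Hence
$\HH$ is a $K$-system.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We construct $G_n$ in four steps and then verify its properties.

\medskip\noindent{\bf The graph.}
For $n=6\cdot2^j$ there is a connected $3$-regular bipartite graph on $n$
vertices whose second eigenvalue is at most $2\sqrt2$ \cite{MSS15}. By the
standard eigenvalue bound, at least
$\frac{3-2\sqrt2}{2}|W|\ge0.08\,|W|$ edges leave each set $W$ of at most
$n/2$ vertices. Let $m=\lfloor n/40\rfloor$ and assume $m\ge5$. Below, $Q$
and $Q'$ denote sets of at most $m$ vertices.

The removal of $Q$ leaves a component with more than $n/2$ vertices.
Otherwise, counting the edges which leave the components would give
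$0.08(n-m)\le3m$, which is false. Call this component $\beta(Q)$. If
$Q\subseteq Q'$ then $\beta(Q')\subseteq\beta(Q)$.

Put $\chi_v=1$ for one vertex $v$ and $\chi_v=0$ for all the others. A
\emph{labeling} $\xi$ assigns to each edge $e$ three elements
$t_e,g_{e,0},g_{e,1}$ of $A$. It \emph{respects} $v$ if
$\sum_{e\ni v}t_e=\chi_v$. Let $\Xi(Q)$ be the set of labelings which
respect all vertices outside $\beta(Q)$, and so in particular those of $Q$.
This puts no condition on the values $g_{e,i}$. We claim:
\begin{quote}
$(*)$\quad If $Q\subseteq Q'$, then $\Xi(Q')\subseteq\Xi(Q)$, and every
labeling in $\Xi(Q)$ agrees with some labeling in $\Xi(Q')$ on all edges
incident with $Q$.
\end{quote}
The inclusion is clear. For the second part, take a spanning tree of
$\beta(Q)$ with its root in $\beta(Q')$. Proceed from the leaves to the
root, and make each non-root vertex respected by changing $t_e$ on the edge
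to its parent. At the end every vertex except possibly the root is
respected, and no edge incident with $Q$ has been changed. This proves
$(*)$. Since $\Xi(\emptyset)$ contains all labelings, each $\Xi(Q)$ is
non-empty.

\medskip\noindent{\bf The linear system.}
Take unknowns $x_{e,i}$ and $y_{e,i}$ for each edge $e$ and $i\in\{0,1\}$.
Let $v$ be a vertex with edges $e_1,e_2,e_3$, in a fixed order, and let
$\bar\imath=(i_1,i_2,i_3)\in\{0,1\}^3$. Write $x_k$ and $y_k$ for
$x_{e_k,i_k}$ and $y_{e_k,i_k}$. For each pair $(v,\bar\imath)$ take four
new unknowns $s_1,\ldots,s_4$ and the five equations
\[
x_1+x_2=s_1,\quad s_1+x_3=s_2,\quad s_2+y_1=s_3,\quad
s_3+y_2=s_4,\quad s_4+y_3=\chi_v .
\]
This system has no solution in $A$. Indeed, given a solution, put
$t_e=x_{e,0}+y_{e,0}$. The equations with $\bar\imath=(0,0,0)$ give
$\sum_{e\ni v}t_e=\chi_v$ for every $v$. Summing over each side of the
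bipartition, we find that $\sum_e t_e$ equals both $0$ and $1$.

A labeling gives the value $g_{e,i}$ to $x_{e,i}$ and the value
$t_e-g_{e,i}$ to $y_{e,i}$. It gives to $s_1,\ldots,s_4$ the values
determined by the first four equations. The fifth equation then holds if the
labeling respects $v$.

The \emph{input} of each of the first four equations is its pair of
summands, and the input of the fifth is $y_3$. For each equation, a value of
the input determines a unique tuple satisfying it. With $g_k=g_{e_k,i_k}$
and $t_k=t_{e_k}$, the five inputs have the values
\begin{equation}\label{eq:inputs}
(g_1,g_2),\quad (g_1+g_2,\,g_3),\quad (g_1+g_2+g_3,\,t_1-g_1),\quad
(t_1+g_2+g_3,\,t_2-g_2),\quad t_3-g_3 .
\end{equation}
For fixed $t_1,t_2,t_3$, as $g_1,g_2,g_3$ vary, each of the first four
ranges over all of $A^2$ and the last ranges over all of $A$.

\medskip\noindent{\bf The translation into $\Gamma$.}
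Replace each unknown by $\ell$ variables. Replace each equation by the
conjuncts of the corresponding formula of Definition~\ref{def:express},
using new variables for the quantified ones. Call the resulting conjunction
$F$. It has no solution, since $\psi$ would turn one into a solution of the
linear system.

Each variable $z$ of $F$ has a \emph{home} vertex. For the variables which
replace $x_{e,i}$ or $y_{e,i}$, it is the endpoint of $e$ on one fixed side
of the bipartition. For the other variables introduced for
$(v,\bar\imath)$, it is $v$. Thus the variables in the conjuncts for $v$
have their homes in the set $N[v]$ formed by $v$ and its three neighbors.

For each tuple of each of the three relations, fix witnesses for the
quantified variables which show that its image under $\varphi$ satisfies the
formula. A labeling $\xi$ now gives a value $z(\xi)\in D$ to every variable.
The variables replacing an unknown receive the image of its value under
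$\varphi$. The quantified variables of an equation receive the witnesses for
the tuple determined by its input. The value $z(\xi)$ depends only on the
edges incident with the home of $z$. If $\xi$ respects $v$, then all the
conjuncts for $v$ are true.

Let $\Sigma$ be the group generated by one involution for each edge $e$,
which exchanges the two values of the index $i$ belonging to $e$ in all
variables. It preserves $F$ and the homes, and its action on a variable
depends only on the edges incident with the home. It acts on labelings by
exchanging $g_{e,0}$ and $g_{e,1}$. This preserves each $\Xi(Q)$, and
$(\gamma z)(\gamma\xi)=z(\xi)$. Let $\gamma_v$ be the product of the
involutions of the three edges at $v$.

Let $z$ have home $v$. Then $z(\xi)$ is obtained by applying a function $f$
to the input of one of the equations for some $(v,\bar\imath)$. Here $f$
belongs to a finite list of functions which does not depend on $n$. Call $z$
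\emph{rigid} if $f$ is constant, and \emph{mobile} otherwise. By
(\ref{eq:inputs}), a mobile variable is not constant on any $\Xi(Q)$.
Moreover, $(\gamma_vz)(\xi)$ is obtained by applying the same $f$ to the
input of the corresponding equation for the complementary triple
$(1-i_1,1-i_2,1-i_3)$. The two inputs depend on disjoint sets of parameters
$g_{e,i}$, so by (\ref{eq:inputs}) they can be given arbitrary values
independently. Therefore:
\begin{quote}
$(**)$\quad If $z$ is mobile and has home $v$, then
$z(\xi)\ne(\gamma_vz)(\xi)$ for some $\xi\in\Xi(\{v\})$.
\end{quote}

\noindent{\bf The identification of variables.}
Write $z\sim z'$ if $z(\xi)=z'(\xi)$ for all $\xi\in\Xi(Q)$, where $Q$
contains the homes of $z$ and $z'$. By $(*)$ this does not depend on the
choice of $Q$. Taking a set $Q$ which contains three homes, we see that
$\sim$ is transitive. It is thus an equivalence relation, and it is
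preserved by $\Sigma$. A class consists either of mobile variables or of all
the rigid variables with a given value. So the number of rigid classes is
bounded independently of $n$.

In $F$, replace each rigid variable whose value is in $C$ by that constant.
Replace every other variable $z$ by its class $[z]$, regarded as a variable.
Let $X$ be the set of these classes. If $z=z'$ is a conjunct for $v$, then
it is true on $\Xi(N[v])$, so $z\sim z'$ and the conjunct becomes trivial.
Delete these conjuncts, and let $G_n$ be the set of the remaining atoms.
With the action of $\Sigma$ on $X$, this is a symmetric $\Gamma$-goal.

Let $\kappa$ bound the number of rigid classes, the number of variables of
$F$ with a given home, and the number of conjuncts for a given vertex.

\medskip\noindent{\bf Property 1.}
The goal $G_n$ has at most $\kappa n$ atoms, and a solution of it would give
a solution of $F$.

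\medskip\noindent{\bf Property 2.}
For each block choose one of its classes and a member of that class, and
call the home of this member the \emph{anchor} of the block. Since $\Sigma$
preserves homes, every class in the block has a member whose home is the
anchor.

Let $Y$ be a region of width at most $K=m-4$, and let $Q_Y$ be the set of
the anchors of its blocks. For $\xi\in\Xi(Q_Y)$ define $\alpha_\xi$ on $Y$
by $\alpha_\xi([z])=z(\xi)$, where $z$ is any member of the class whose home
is in $Q_Y$. By the definition of $\sim$, the choice of $z$ is irrelevant.
Put
\[ \VV(Y)=\{\alpha_\xi\mid\xi\in\Xi(Q_Y)\}. \]
This set is non-empty and countable, and $\VV$ is a $K$-system by $(*)$.

Condition (b) of Definition~\ref{def:sep} holds because members of distinct
classes are not related by $\sim$. Condition (c) holds because mobile
variables are not constant on $\Xi(Q_Y)$, while the rigid variables with
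values in $C$ have been eliminated. For (a), consider an atom of $G_n$ over
$Y$ which comes from a conjunct for $v$. The set $Q=Q_Y\cup N[v]$ has at
most $m$ elements. By $(*)$, every map in $\VV(Y)$ is $\alpha_\xi$ for some
$\xi\in\Xi(Q)$. This $\xi$ respects $v$, so it makes the conjunct true. Each
variable $z$ of the conjunct has its home in $Q$. Hence $z(\xi)$ equals
$\alpha_\xi([z])$, or the constant which replaced $z$. So $\alpha_\xi$
satisfies the atom.

\medskip\noindent{\bf Property 3.}
An atom $a$ of width $w$ meets at least $w-\kappa$ blocks of mobile classes.
A vertex is the anchor of at most $\kappa$ blocks, so these blocks have at
least $(w-\kappa)/\kappa$ distinct anchors. Among them, a set $W$ of at
least $(w-\kappa)/(2\kappa)$ lie on the same side of the bipartition. No two
vertices of $W$ are incident with the same edge. The elements $\gamma_v$
with $v\in W$ therefore generate a subgroup of order $2^{|W|}$.

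Let $\gamma$ be a non-identity element of this subgroup, and let $\gamma_v$
be one of its factors. The atom $a$ contains a variable $[z]$, where $z$ is
mobile and has home $v$. The other factors fix $z$, so
$\gamma[z]=[\gamma_vz]$, and this differs from $[z]$ by $(**)$. Hence
$\gamma a\ne a$. It follows that the orbit of $a$ has at least $2^{|W|}$
elements.
\end{proof}

\end{document}
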